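# LILA: Minimax-Optimal Link Adaptation from ACK/NACK Feedback in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A link-adaptation scheduler picks a rate in every slot and learns only whether the transmission was decoded. Suppose the decodable capacity is linear in a $d$-dimensional adversarial context, up to noise with a known CDF. Online-Newton methods then have $O(d\log T)$ throughput regret. They spend order $d^2$ operations per slot, and their guarantee requires a continuum of rates. We give *Linear-time Link Adaptation* (LILA), which spends $O(d)$ amortized operations per slot and accepts any closed rate set. For smooth noise, a rate set with largest gap $\Delta$, and $T\ge d^2$, its expected regret is at most
$$c^*d\log(T/d^2)+O(d)+O\Big(\Delta\sqrt{dT\,(1+\log(T/d^2))}\Big),$$
where $c^*$ is explicit. We prove that $c^*$ is the best possible constant. Under a condition on the hardest channel state, this determines the continuous-rate minimax regret up to an additive $O(d)$. We also prove that the last term is necessary for finite rate tables, including its logarithm.

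## 1 Introduction

A cellular transmitter must commit to a rate before it knows what the channel can carry. A low rate wastes capacity, a high rate loses the transport block, and a single ACK/NACK bit reports the outcome. Outer-loop controllers (Sampath et al., 1997) react to this bit cheaply, but they do not learn how capacity depends on the available measurements.

The SOLA paper (Anonymous, 2027) models capacity as a linear function of those measurements plus known noise. Its main theorem gives $O(d\log(1+T/d))$ regret for the Online Newton Step (ONS) with greedy rate selection. Xu & Wang (2021) proved $O(d\log T)$ regret for the equivalent pricing problem. Logarithmic growth in $T$ is optimal, but these results have three limitations.

**Quadratic cost per slot.** ONS updates a $d\times d$ matrix in every slot. Gradient descent costs only $O(d)$, but its guarantee for adversarial contexts is $O(\sqrt T)$ (Javanmard, 2017).

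**Continuous rates.** Real systems choose from a finite table of modulation and coding schemes (MCS). The SOLA paper leaves guarantees for such tables open.

**Loose constants.** The ONS coefficient of $d\log T$ is governed by the smallest likelihood curvature over all feasible predictions. For logistic noise it grows exponentially as the noise scale shrinks.

**This paper.** We address all three with one algorithm, under weaker assumptions than those of SOLA. LILA updates its matrices once every $d$ slots, using one randomly chosen context. It maintains two estimators. The *pilot* has total cubed error $O(d)$ over an infinite horizon. The *refiner* linearizes the feedback around the pilot and runs Fisher-weighted least squares. A scalar *combiner* merges their predictions and keeps both guarantees.

**Summary of Contributions.**

1. **Logarithmic regret in linear time.** LILA uses $O(dT)$ operations in total, the order needed to read the contexts. It does not need to know $T$, and the adversary may see its entire state.
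2. **Minimax regret up to $O(d)$.** For continuous rates, the optimal regret is $(c^*+o(1))\,d\log(T/d^2)$ as $T/d^2\to\infty$, uniformly in $d$. Under the conditions in Corollary 3(i), our upper and lower bounds differ by $O(d)$.
3. **Finite MCS tables.** For $K$ equally spaced rates, the minimax regret has order $\Phi+\sqrt{T\Phi}/K$. Here $\Phi=\sqrt T$ for $T\le d^2$, and $\Phi=d(1+\log(T/d^2))$ otherwise.

## 2 Related Works

**Link adaptation and contextual pricing.** The closest results are those of Anonymous (2027) and Xu & Wang (2021). Javanmard & Nazerzadeh (2019) give logarithmic upper and lower bounds for i.i.d. contexts. These works do not match constants or treat rate tables. Sharp logarithmic costs in scalar adaptive design go back to Lai & Robbins (1979). The use of the van Trees inequality for pricing lower bounds follows Broder & Rusmevichientong (2012). Our lower bound for tables adapts the geometrically growing contexts that Li et al. (2019) constructed for linear bandits.

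**Cheaper second-order methods.** Wang et al. (2025) reduce the projection cost of ONS (Hazan et al., 2007) while retaining quadratic work per round. Sketched ONS (Luo et al., 2016) is faster, but its regret depends on the discarded part of the spectrum. Godichon-Baggioni & Werge (2023) obtain a linear-time stochastic Newton method for i.i.d. data by using batches of size $d$ and subsampling the Hessian. We use that device and prove regret bounds for it under adaptive adversarial contexts. Estimating leverage scores by random projection is also standard (Spielman & Srivastava, 2011).

**Learning from binary observations.** Zhang & Guo (2022) combine a preliminary estimator with a Fisher-weighted second estimator. They obtain logarithmic prediction regret in general, and asymptotic efficiency under an excitation condition. Without excitation, even least squares can be inconsistent (Lai & Wei, 1982). Our pilot is designed to make excitation unnecessary.

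Horizon-free bounds are known for contextual search with exact or randomly flipped comparisons (Liu et al., 2021; Sakaue, 2026). In our model, a small prediction error changes the feedback probability only slightly. Matrix-power potentials related to our Lemma 8 appear in Carpentier et al. (2020) and Cosson et al. (2026). Our combiner is an instance of defensive forecasting (Vovk et al., 2005).

## 3 Problem Formulation

**Problem setting.** In slot $t$ the scheduler sees $x_t\in\mathbb R^d$, picks $\rho_t\in\mathcal R$, and observes
$$a_t=\mathbb I\{\rho_t\le\mu_t+N_t\},\qquad \mu_t=x_t^\top\theta^*.$$
The noise $N_t$ has known CDF $F$ and is independent of everything preceding it, including $(x_t,\rho_t)$. The context may depend on $\theta^*$ and on the whole past, including the scheduler's past random draws. We write $\mathbb E_t$ for expectation conditional on everything before $N_t$ is drawn.

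**Assumption 1 (Boundedness).** We have $\|x_t\|_2\le1$ and $\|\theta^*\|_2\le B$, with $B>0$ known. The rate set $\mathcal R\subseteq[0,\rho_{\max}]$ is closed and contains $\rho_{\max}>0$.

The SOLA normalization reduces to this one by rescaling, with $B=R_xR_\theta$. Let $\Delta$ be the largest length of a component of $[0,\rho_{\max}]\setminus\mathcal R$, with $\Delta=0$ for continuous rates. Write
$$f=F',\qquad S=1-F,\qquad h=f/S,\qquad \Omega=[-B-\rho_{\max},\,B+\rho_{\max}].$$

**Assumption 2 (Noise).** We have $F\in C^2(\mathbb R)$, and $f>0$ and $h'>0$ on $\Omega$.

SOLA assumes this and also requires $-\log F$ to have positive curvature.

**Regret formulation.** The expected throughput is $\Gamma(\rho,\mu)=\rho S(\rho-\mu)$. Let $\rho^*(\mu)$ maximize it over $[0,\rho_{\max}]$, and let $\rho_{\mathcal R}(\mu)$ maximize it over $\mathcal R$, with fixed tie-breaking. Define
$$\mathrm{Reg}_T=\sum_{t=1}^T\big[\Gamma(\rho_{\mathcal R}(\mu_t),\mu_t)-\Gamma(\rho_t,\mu_t)\big].$$
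The minimax regret $\mathfrak M_T$ is the infimum over all policies of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over all parameters and contexts allowed by Assumption 1.

**The optimal constant.** The continuous oracle is below $\rho_{\max}$ exactly on
$$U=\{\mu\in[-B,B]:\rho_{\max}h(\rho_{\max}-\mu)>1\}.$$
This set is either empty or an interval of positive length. Put $\omega(\mu)=\rho^*(\mu)-\mu$ and $\mathcal I=f^2/(FS)$, and define
$$J(\mu)=\mathcal I(\omega(\mu)),\qquad A(\mu)=\frac{S\,(h')^2}{2h\,(h^2+h')}\Big|_{\omega(\mu)},\qquad c(\mu)=\frac{A(\mu)}{J(\mu)},\qquad c^*=\max_{\mu\in\overline U}c(\mu).$$
Set $c^*=0$ if $U$ is empty. Here $J$ is the Fisher information of one feedback bit at the oracle rate. On $U$, the quantity $A$ is the local throughput cost of squared prediction error.

**Notation.** Constants $C$ may change between occurrences. Unless stated otherwise, they depend only on $(F,B,\rho_{\max})$. Let
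$$\varpi(r)=r+\sup\{|f'(u)-f'(v)|:u,v\in\Omega,\ |u-v|\le r\},\qquad \Psi(s)=(1+\log s)\,\varpi\Big(\frac1{1+\log s}\Big)$$
for $s\ge1$. Then $\Psi\ge1$ and $\Psi(s)=o(\log s)$. If $f'$ is Lipschitz on $\Omega$, as for Gaussian, logistic and Gumbel noise, **$\Psi$ is bounded**. Subadditivity gives
$$\varpi(r')\le(1+r'/r)\,\varpi(r)\qquad(r>0,\ r'\ge0).\tag{1}$$

## 4 Algorithm: Linear-Time Link Adaptation (LILA)

Let $\operatorname{clip}$ denote projection onto $[-B,B]$, and let $\Pi$ denote Euclidean projection onto the ball of radius $B$. Set
$$f_0=\min_\Omega f,\qquad L=\frac{\max_\Omega f}{f_0},\qquad \gamma=\frac1{40L^2},\qquad Y=2B+\frac1{f_0},\qquad \bar J=\max_{[-B,B]}J.$$
For a block of $d$ consecutive slots, $\langle\cdot\rangle$ denotes the average over that block.

> **Algorithm 1: LILA**
>
> **Warm-up.** Start from $\theta=0$. For $t=1,\dots,d^2$, predict $\hat\mu_t=x_t^\top\theta$, transmit at $\rho_t=\rho_{\mathcal R}(\hat\mu_t)$, and set
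> $$\theta\leftarrow\Pi\Big(\theta+\frac{a_t-S(\rho_t-\hat\mu_t)}{f_0\sqrt t}\,x_t\Big).$$
>
> **Main phase.** Set $\theta=\phi=0$, $M=V=I_d$ and $W_1=W_2=1$. Divide the remaining slots into blocks of length $d$.
>
> *In each slot $t$:*
>
> 1. Compute $g_t=\operatorname{clip}(x_t^\top\theta)$, $m_t=\operatorname{clip}(x_t^\top\phi)$ and $j_t=J(g_t)/(2\bar J)$.
> 2. Choose $\hat\mu_t$ between $g_t$ and $m_t$ so that $W_1p_{1,t}+W_2p_{2,t}=0$, where
> $$p_{1,t}=\frac{j_t(m_t-\hat\mu_t)}{Y^2},\qquad p_{2,t}=\frac{(g_t-\hat\mu_t)|g_t-\hat\mu_t|}{2Y^3}.$$
> 3. Transmit at $\rho_t=\rho_{\mathcal R}(\hat\mu_t)$, observe $a_t$, and record
> $$z_t=\frac{a_t-S(\rho_t-g_t)}{f_0}+g_t-x_t^\top\theta,\qquad y_t=g_t+\frac{a_t-S(\rho_t-g_t)}{f(\rho_t-g_t)}.$$
> 4. Set $W_i\leftarrow W_i\big(1+p_{i,t}(y_t-\hat\mu_t)\big)$ for $i=1,2$.
>
> *At the end of each block:*
>
> 5. Independently draw a uniform slot $\iota$ of the block and $\zeta\sim\mathcal N(0,M^{-1})$. Put $w_t=\min\{1,|\zeta^\top x_t|\}$ for each slot of the block.
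> 6. Update the pilot: first $\theta\leftarrow\theta+\gamma M^{-1}\langle wzx\rangle$, then $M\leftarrow M+\gamma w_\iota x_\iota x_\iota^\top$.
> 7. Update the refiner: first $\phi\leftarrow\phi+V^{-1}\langle j(y-x^\top\phi)x\rangle$, then $V\leftarrow V+j_\iota x_\iota x_\iota^\top$.

**Pilot weights.** On average, $w_t$ has order $(x_t^\top M^{-1}x_t)^{1/2}$. The pilot therefore gives little weight to directions it has already explored. This keeps the total noise entering its potential bounded.

**Combining the predictions.** We have $|y_t-\hat\mu_t|\le Y$ and $|p_{i,t}|\le1/(2Y)$, so both $W_i$ stay positive. The expression in step 2 is then strictly decreasing in $\hat\mu_t$ and has a unique zero between $g_t$ and $m_t$. Finding it amounts to solving a quadratic equation.

**Remark (Computational cost).** Each slot takes $O(d)$ arithmetic operations and a constant number of evaluations of the scalar functions $F,f,\rho^*,\rho_{\mathcal R}$. Steps 5–7 take $O(d^2)$ operations per block.

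To see the latter, store $M^{-1}=\Lambda\Lambda^\top$, so that $\zeta$ is $\Lambda$ times a standard Gaussian vector. When $rr^\top$ is added to $M$, put $q=\Lambda^\top r$ and update
$$\Lambda\leftarrow\Lambda-\frac{(\Lambda q)q^\top}{1+\|q\|^2+\sqrt{1+\|q\|^2}}.$$
Treat $V$ in the same way. The total cost through any slot $T$ is $O(dT)$.

## 5 Theoretical Analysis

Assumptions 1 and 2 hold throughout, and $s=T/d^2$.

**Theorem 1 (Regret of LILA).** *For every rate set and every $T\ge d^2$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le c^*d\log s+Cd\,\Psi(s)+C\Delta\sqrt{dT(1+\log s)}.$$
*For $T\le d^2$, it satisfies $\mathbb E\,\mathrm{Reg}_T\le C(\sqrt T+\Delta T^{3/4})$.*

The following lower bounds apply to policies with unlimited computation. Their contexts are fixed before play begins.

**Theorem 2 (Lower bounds).** *Let $T\ge d^2$.*

*(a) Let $\mathcal R=[0,\rho_{\max}]$, and let $\mu^\circ\in\overline U$ satisfy $0<|\mu^\circ|<B$. With $C$ depending also on $\mu^\circ$,*
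$$\mathfrak M_T\ge c(\mu^\circ)\,d\log s-Cd\,\Psi(s).$$

*(b) Let $d\ge2$. Suppose consecutive rates $r_-<r_+$ in $\mathcal R$ have equal throughput at some $\mu_0\in(-B,B)$. With $C$ depending also on a lower bound for $B-|\mu_0|$,*
$$\mathfrak M_T\ge C^{-1}(r_+-r_-)\sqrt{dT(1+\log s)}.$$

**Corollary 3 (Minimax regret).** *The following hold, and LILA attains each of these values to the stated precision.*

*(i) For continuous rates, $\mathfrak M_T/(d\log s)\to c^*$ as $s\to\infty$, uniformly in $d$. If $f'$ is Lipschitz on $\Omega$ and $c^*$ is attained at some $\mu^\circ\in\overline U$ with $0<|\mu^\circ|<B$, then*
$$\mathfrak M_T=c^*d\log(T/d^2)+O(d)\qquad\text{for all }T\ge d^2.$$

*(ii) Fix a finite table in which no single rate is optimal on all of $[-B,B]$. For $d\ge2$ and $T\ge d^2$, we have $\mathfrak M_T\asymp\sqrt{dT(1+\log s)}$, with constants depending also on the table.*

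*(iii) Let $U\ne\emptyset$ and $\mathcal R=\{k\rho_{\max}/K:1\le k\le K\}$. Uniformly over $d\ge2$ and $K,T\ge C$,*
$$\mathfrak M_T\asymp\Phi+\frac{\sqrt{T\Phi}}K,\qquad \Phi=\Phi(d,T)=\begin{cases}\sqrt T,&T\le d^2,\\ d(1+\log s),&T\ge d^2.\end{cases}$$

Thus a uniform table preserves the order of the continuous-rate regret exactly when $K\gtrsim\sqrt{T/\Phi}$.

The proof of Theorem 1 uses four lemmas. The first converts prediction error into throughput loss with the sharp coefficient.

**Lemma 4 (Throughput reduction).** *For $\mu,m\in[-B,B]$ and $e=m-\mu$,*
$$\Gamma(\rho_{\mathcal R}(\mu),\mu)-\Gamma(\rho_{\mathcal R}(m),\mu)\le c^*J(\mu)e^2+C\varpi(|e|)e^2+C\Delta|e|.$$

Write $u_t=g_t-\mu_t$ and $e_t=\hat\mu_t-\mu_t$. In the next three lemmas, sums run over the first $n$ blocks of the main phase, for any $n$.

**Lemma 5 (Pilot).** $\ \mathbb E\sum_t|u_t|^3\le Cd.$

**Lemma 6 (Combiner).** *We have $\mathbb E\sum_t|e_t|^3\le Cd$. On every sample path,*
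$$\sum_tj_t\big[(\hat\mu_t-y_t)^2-(m_t-y_t)^2\big]\le2Y^2\log2.$$

**Lemma 7 (Refiner).**
$$\mathbb E\sum_tJ(g_t)\big[(m_t-y_t)^2-(\mu_t-y_t)^2\big]\le(1+C\Delta)\,d\log(1+n/d)+Cd.$$

Linearizing the feedback produces errors of third order. Lemmas 5 and 6 bound their sum independently of the horizon, so they do not affect the coefficient of the logarithm. Appendices A–F contain the proofs.

## 6 A Worked Example

**Logistic noise.** Let $F(\omega)=1/(1+\exp(-\omega/\sigma))$. Then $h=F/\sigma$ and $h'=FS/\sigma^2$. On $\overline U$ we have $\rho^*h=1$, and substitution gives
$$c(\mu)=\frac{(\rho^*(\mu)-\sigma)^2}{2\rho^*(\mu)}.$$
Suppose $\rho_{\max}\ge2\sigma$ and $B>\mu^\circ:=\rho_{\max}+\sigma\log(\rho_{\max}/\sigma-1)$. The oracle first reaches the top rate at $\mu^\circ$, and this point maximizes $c$ on $\overline U$. Corollary 3(i) gives
$$\mathfrak M_T=\frac{(\rho_{\max}-\sigma)^2}{2\rho_{\max}}\;d\log(T/d^2)+O(d).$$
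In equation (39) of the SOLA paper, the coefficient of $d\log T$ is, in that paper's notation,
$$M_\Gamma\eta/\kappa_c\ \ge\ H_0\nu_e/\kappa_c^2\ \ge\ \sigma\exp\big(2(B+\rho_{\max})/\sigma\big).$$

**Other noise laws.** Under the SOLA assumptions, $Ff'\le f^2$. Hence $Fh'/h^2=F+SFf'/f^2\le1$, and on $\overline U$,
$$c=\frac{\rho^*}2\cdot\frac{Fh'}{h^2}\cdot\frac{h'}{h^2+h'}\le\frac{\rho_{\max}}2.$$
So $c^*\le\rho_{\max}/2$ for every noise law covered by that paper.

## 7 Discussions

In this model, optimal regret requires no more arithmetic, up to a constant factor, than gradient descent. Restricting the scheduler to a finite table does raise the optimal regret. Near a switching point between two rates, a prediction error has a first-order cost.

**Limitations and Extensions.** The constants $C$ depend on $1/f_0$ and can be very large for narrow noise, so the leading term may dominate only at very long horizons. The running time is amortized, and memory remains $O(d^2)$. For finite tables we determine the order of the regret but not its constant. The guarantees concern expected regret with a fixed parameter and a known CDF. We have not run experiments.

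---

# Appendix: Proofs for Linear-Time Link Adaptation (LILA)

## A Proof of the Throughput Reduction (Lemma 4)

**The oracle.** We start from the hazard-rate identity also used for SOLA:
$$\partial_\rho\Gamma(\rho,\mu)=S(\rho-\mu)\big(1-\rho h(\rho-\mu)\big).$$
The map $\rho\mapsto\rho h(\rho-\mu)$ vanishes at zero and has derivative at least $\min_\Omega h>0$. Hence $\Gamma(\cdot,\mu)$ strictly increases up to $\rho^*(\mu)$ and strictly decreases afterwards. The maximizer is unique, so it is continuous in $\mu$.

Outside $U$ we have $\rho^*=\rho_{\max}$. On $U$ we have $\rho^*(\mu)h(\omega(\mu))=1$, and implicit differentiation gives $(\rho^*)'=h'/(h^2+h')\in(0,1)$. Thus $\rho^*$ is nondecreasing and 1-Lipschitz. It follows that $J$ is Lipschitz and bounded away from zero, and that $A$ has modulus of continuity $C\varpi$. Integrating $\partial_\rho\Gamma$ also gives
$$\Gamma(\rho^*(\mu),\mu)-\Gamma(\rho,\mu)\ge C^{-1}(\rho-\rho^*(\mu))^2\qquad(\mu\in U).\tag{2}$$
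By unimodality, $|\rho_{\mathcal R}(\mu)-\rho^*(\mu)|\le\Delta$.

**Continuous rates.** Let $\mathcal D(\mu,m)=\Gamma(\rho^*(\mu),\mu)-\Gamma(\rho^*(m),\mu)$. This is Lipschitz in $m$ and constant in $m$ outside $U$. For $v\in U$ and $r=\rho^*(v)$,
$$\partial_v\mathcal D(\mu,v)=S(r-\mu)\,r\,\big[h(r-\mu)-h(r-v)\big](\rho^*)'(v)=(v-\mu)\big[2A(v)+O(\varpi(|v-\mu|))\big].$$
For $v\in U$ we also have $A(v)\le c^*J(\mu)+C|v-\mu|$. Integrating from $\mu$ to $m$ yields
$$\mathcal D(\mu,m)\le c^*J(\mu)e^2+C\varpi(|e|)e^2.\tag{3}$$
If both $\mu$ and $m$ lie in $U$, the same integration gives
$$\mathcal D(\mu,m)\ge\big(A(\mu)-C\varpi(|e|)\big)e^2.\tag{4}$$

**General rate sets.** Put $r=\rho_{\mathcal R}(\mu)$ and $r'=\rho_{\mathcal R}(m)$. The second derivatives of $\Gamma$ are bounded on $[0,\rho_{\max}]\times[-B,B]$.

Suppose $|e|\le\Delta$. Then $|r-r'|\le3\Delta$, and optimality of $r'$ at $m$ gives
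$$\Gamma(r,\mu)-\Gamma(r',\mu)\le[\Gamma(r,\mu)-\Gamma(r',\mu)]-[\Gamma(r,m)-\Gamma(r',m)]\le C\Delta|e|.$$

Suppose $|e|>\Delta$. The loss is at most $\mathcal D(\mu,m)+[\Gamma(\rho^*(m),\mu)-\Gamma(r',\mu)]$. If $m\notin U$, the bracket vanishes because $\rho_{\max}\in\mathcal R$. Otherwise $\partial_\rho\Gamma(\rho^*(m),m)=0$, so $|\partial_\rho\Gamma(\cdot,\mu)|\le C(\Delta+|e|)$ between $r'$ and $\rho^*(m)$. The bracket is then at most $C\Delta|e|$, and (3) completes the proof. ∎

## B Proof of the Pilot Bound (Lemma 5)

**Lemma 8 (Matrix potentials).** *Let $M_1=I_d$ and $M_{b+1}=M_b+\alpha_bq_bq_b^\top$, where $\alpha_b\in[0,1]$ and $\|q_b\|\le1$. Put $v_b=q_b^\top M_b^{-1}q_b$. Then*
$$\sum_{b\le n}\alpha_bv_b^{3/2}\le6d,\qquad \sum_{b\le n}\alpha_bv_b\le d\log(1+n/d)+3d.$$

*Proof.* Convexity of $M\mapsto\operatorname{tr}M^{-1/2}$, followed by Jensen's inequality and $\|q_b\|\le1$, gives
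$$\operatorname{tr}M_b^{-1/2}-\operatorname{tr}M_{b+1}^{-1/2}\ge\frac{\alpha_b}2\,q_b^\top M_{b+1}^{-3/2}q_b\ge\frac{\alpha_b}2\big(q_b^\top M_{b+1}^{-1}q_b\big)^{3/2}.$$
Here $q_b^\top M_{b+1}^{-1}q_b=v_b/(1+\alpha_bv_b)\ge v_b/2$. Summing proves the first claim, since $2^{5/2}<6$.

For the second, use $z\le\log(1+z)+z^2/2$ with $z=\alpha_bv_b$. The logarithms sum to $\log\det M_{n+1}\le d\log(1+n/d)$, and $z^2\le\alpha_bv_b^{3/2}$. ∎

Fix a block of the main phase. Let $\mathbb E^b$ denote expectation conditional on the history before the block, and let a subscript $+$ mark values after its update. Set
$$\tilde\theta=\theta-\theta^*,\qquad Q=\|\tilde\theta\|_M^2,\qquad \delta_t=x_t^\top\tilde\theta,\qquad v_t=x_t^\top M^{-1}x_t\le1.$$
Then $u_t^2\le\delta_t^2\le Qv_t$. For a fixed number of blocks, the iterates are bounded deterministically, so all expectations below are finite.

**Step 1: residuals and weights.** The mean of the first term of $z_t$ is $-u_t$ times a number in $[1,L]$. Also $\delta_t=u_t+(x_t^\top\theta-g_t)$, and these two summands never have opposite signs. Therefore
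$$z_t=-\lambda_t\delta_t+\varepsilon_t,\qquad \lambda_t\in[1,L],\qquad \mathbb E_t\varepsilon_t=0,\qquad |\varepsilon_t|\le1/f_0.$$

Given the history before the block, $\zeta$ and $\iota$ are independent of the block's data. In particular, conditional on $\zeta$, the $w_t$ are predictable and the $\varepsilon_t$ remain martingale differences. A standard normal $Z$ satisfies $\mathbb E\min\{1,|Z|\}>1/2$. Since $v_t\le1$, it follows that
$$\mathbb E_\zeta w_t\ge\sqrt{v_t}/2,\qquad \mathbb E_\zeta w_t^2\le v_t.\tag{5}$$

**Step 2: a one-block inequality.** Define $D=\langle w\delta^2\rangle$, $G=\langle wzx\rangle$ and $\xi=\langle w\varepsilon x\rangle$. Then
$$D\le Q,\qquad \tilde\theta^\top G\le-D+\langle w\delta\varepsilon\rangle,\qquad \|G\|_{M^{-1}}\le L\sqrt D+\|\xi\|_{M^{-1}},\qquad \|\xi\|_{M^{-1}}\le1/f_0.\tag{6}$$
Using $(a+b)^2\le\frac32a^2+3b^2$ and $3\gamma\le1$, we obtain
$$\begin{aligned}Q_+&=\|\tilde\theta+\gamma M^{-1}G\|_M^2+\gamma w_\iota\big(\delta_\iota+\gamma x_\iota^\top M^{-1}G\big)^2\\&\le Q+2\gamma\tilde\theta^\top G+\tfrac32\gamma w_\iota\delta_\iota^2+2\gamma^2\|G\|_{M^{-1}}^2.\end{aligned}$$
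Since $4\gamma^2L^2=\gamma/10$, (6) gives
$$Q_+\le Q-\tfrac25\gamma D+X+P,\tag{7}$$
where
$$X=2\gamma\langle w\delta\varepsilon\rangle+\tfrac32\gamma(w_\iota\delta_\iota^2-D),\qquad P=4\gamma^2\|\xi\|_{M^{-1}}^2.$$
We have $\mathbb E^bX=0$ and $0\le P\le C$.

Put $\tau=\gamma w_\iota v_\iota^{3/2}/d$. Lemma 8 gives $\sum_b\tau_b\le6$ on every path. Martingale orthogonality and (5) give
$$\mathbb E^bP\le\frac Cd\,\mathbb E^b\langle w^2v\rangle\le\frac Cd\,\mathbb E^b\langle v^2\rangle\le C\,\mathbb E^b\tau.\tag{8}$$

**Step 3: first moments.** Define $\bar Q_b=B^2+\sum_{k<b}(X_k+P_k)$. This is a submartingale, and (8) gives $\mathbb E\bar Q_b\le C$. By (7),
$$\bar Q_b\ge Q_b+\tfrac25\gamma\sum_{k<b}D_k\ge0.$$
Hence $\mathbb E\sum_bD_b\le C$.

Next, (6) gives $\sqrt Q\le\sqrt{Q_+}+\gamma(L\sqrt Q+1/f_0)$, so $Q\le C(1+Q_+)$. The variable $\tau_b$ is known at the start of block $b+1$. The submartingale property therefore yields
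$$\mathbb E\sum_{b\le n}Q_b\tau_b\le C\,\mathbb E\sum_{b\le n}(1+\bar Q_{b+1})\tau_b\le C\,\mathbb E\Big[(1+\bar Q_{n+1})\sum_{b\le n}\tau_b\Big]\le C.\tag{9}$$

**Step 4: second moments.** The increment on the right of (7) has four summands, counting the two parts of $X$. They satisfy
$$D^2\le QD,\qquad \mathbb E^b\langle w\delta\varepsilon\rangle^2\le C\,\mathbb E^bD,\qquad \mathbb E^b(w_\iota\delta_\iota^2-D)^2\le Q\,\mathbb E^bD,\qquad P^2\le CP.$$
Square (7), and bound the squared increment by four times the sum of the four squares. With (8), this gives
$$\mathbb E^bQ_+^2\le Q^2-\big(\tfrac45\gamma-10\gamma^2\big)Q\,\mathbb E^bD+C\,\mathbb E^bD+C(1+Q)\,\mathbb E^b\tau.$$
Here $\frac45\gamma-10\gamma^2\ge\gamma/2$. Summing and using Step 3 gives $\mathbb E\sum_bQ_bD_b\le C$.

Finally, (5) implies
$$\mathbb E^b\langle|u|^3\rangle\le\sqrt Q\;\mathbb E^b\langle\delta^2\sqrt v\rangle\le2\sqrt Q\;\mathbb E^bD\le(1+Q)\,\mathbb E^bD.$$
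Multiply by $d$ and sum over blocks. ∎

## C Proofs of the Combiner and Refiner Bounds (Lemmas 6 and 7)

*Proof of Lemma 6.* Step 2 of the algorithm ensures that $W_1+W_2$ always equals $2$. Thus $\log W_i\le\log2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\sum_t\big[p_{i,t}(y_t-\hat\mu_t)-Y^2p_{i,t}^2\big]\le\log2.\tag{10}$$

For $i=1$, use $j_t\le1/2$ and the identity
$$(\hat\mu-y)^2-(m-y)^2=2(m-\hat\mu)(y-\hat\mu)-(m-\hat\mu)^2.$$
This proves the pathwise claim.

For $i=2$, put $k_t=g_t-\hat\mu_t$. We have $|k_t|\le Y$ and $|\mathbb E_t(y_t-\hat\mu_t)-k_t|\le L|u_t|$. Taking expectations in (10) gives
$$\mathbb E\sum_t\big[\tfrac12|k_t|^3-Lk_t^2|u_t|\big]\le2Y^3\log2.$$
By considering whether $|k|\ge4L|u|$, one sees that $Lk^2|u|\le\frac14|k|^3+16L^3|u|^3$. Lemma 5 now gives $\mathbb E\sum_t|k_t|^3\le Cd$. The claim follows because $e_t=u_t-k_t$. ∎

*Proof of Lemma 7.* Let $\beta_t=\mathbb E_ty_t-\mu_t$. Taylor expansion of $S(\rho_t-\mu_t)=S(\rho_t-g_t+u_t)$ gives
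$$|\beta_t|\le Cu_t^2.\tag{11}$$
Since $|u_t|\le2B$, Lemma 5 implies $\mathbb E\sum_t\beta_t^2\le Cd$.

The conditional variance of $y_t$ is $(FS)(\rho_t-\mu_t)/f(\rho_t-g_t)^2$. Also $|\rho_t-\rho^*(g_t)|\le\Delta+|e_t|+|u_t|$. Hence
$$J(g_t)\operatorname{Var}_t(y_t)\le1+C(\Delta+|e_t|+|u_t|).\tag{12}$$

**Step 1: a one-block inequality.** In a fixed block, put
$$\tilde\phi=\phi-\theta^*,\qquad H=\langle jxx^\top\rangle,\qquad \xi=\langle j(y-\mu)x\rangle,\qquad G=\xi-H\tilde\phi.$$
Write $\|\cdot\|_*=\|\cdot\|_{V^{-1}}$, $v_t=\|x_t\|_*^2$ and $\ell=\langle jv\rangle$. Then $\ell\le1/2$ and $H\preceq\ell V$.

The update $\tilde\phi_+=\tilde\phi+V^{-1}G$ does not depend on $\iota$, and $\mathbb E_\iota V_+=V+H$. Expanding gives
$$\mathbb E_\iota\|\tilde\phi_+\|_{V_+}^2=\|\tilde\phi\|_V^2-\big(\tilde\phi^\top H\tilde\phi-2\tilde\phi^\top\xi\big)+\|\xi\|_*^2-\|H\tilde\phi\|_*^2+\|V^{-1}G\|_H^2.$$
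The last term is at most $2\ell\|\xi\|_*^2+2\ell\|H\tilde\phi\|_*^2$. The expression in parentheses is the block's average excess loss. Since $2\ell\le1$,
$$\big\langle j[(x^\top\phi-y)^2-(\mu-y)^2]\big\rangle\le\|\tilde\phi\|_V^2-\mathbb E_\iota\|\tilde\phi_+\|_{V_+}^2+(1+2\ell)\|\xi\|_*^2.\tag{13}$$

**Step 2: the noise term.** Write $\xi=\xi^0+\langle j\beta x\rangle$, so that $\xi^0$ is an average of martingale differences. Cauchy–Schwarz gives $\|\langle j\beta x\rangle\|_*^2\le\ell\langle j\beta^2\rangle$, and then $\|\xi\|_*^2\le(1+\ell)(\|\xi^0\|_*^2+\langle j\beta^2\rangle)$. Therefore
$$(1+2\ell)\|\xi\|_*^2\le\|\xi^0\|_*^2+4\ell\|\xi^0\|_*^2+3\langle j\beta^2\rangle.\tag{14}$$

For the first term, use orthogonality, (12), and $v|z|\le v^{3/2}+|z|^3$:
$$2\bar Jd\;\mathbb E\|\xi^0\|_*^2\le(1+C\Delta)\,\mathbb E\ell+C\,\mathbb E\langle jv^{3/2}+|u|^3+|e|^3\rangle.\tag{15}$$

For the second, we use Burkholder's inequality (Burkholder, 1988): Hilbert-space martingale differences $Z_t$ satisfy
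$$\mathbb E\Big\|\sum_tZ_t\Big\|^4\le81\,\mathbb E\Big(\sum_t\|Z_t\|^2\Big)^2.$$
Apply it conditionally on the history before the block. Since $|y_t-\mathbb E_ty_t|\le1/f_0$, we get $\mathbb E\|\xi^0\|_*^4\le Cd^{-2}\,\mathbb E\ell^2$. Cauchy–Schwarz and Jensen's inequality then give
$$d\;\mathbb E\big[\ell\|\xi^0\|_*^2\big]\le C\,\mathbb E\ell^2\le C\,\mathbb E\langle jv^{3/2}\rangle.\tag{16}$$

**Step 3: summation.** Because $\iota$ is uniform, Lemma 8 gives
$$\mathbb E\sum_b\ell_b\le d\log(1+n/d)+3d,\qquad \mathbb E\sum_b\langle jv^{3/2}\rangle_b\le6d.$$
Multiply (13) by $2\bar Jd$, take expectations, and sum over blocks. The initial potential contributes at most $2\bar JdB^2$. Inequalities (14)–(16) and Lemmas 5 and 6 then prove the claim with $x_t^\top\phi$ in place of $m_t$.

For all real $q$ and $\bar y$,
$$(\operatorname{clip}q-\bar y)^2\le(q-\bar y)^2+\operatorname{dist}(\bar y,[-B,B])^2.$$
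Apply this with $\bar y=\mu_t+\beta_t$. Clipping increases the expected total loss by at most $\bar J\,\mathbb E\sum_t\beta_t^2\le Cd$. ∎

## D Proof of the Main Regret Theorem (Theorem 1)

**Step 1: warm-up.** Projected gradient descent with steps $t^{-1/2}$ has regret at most $(D_0^2/2+G_0^2)\sqrt T$, when the domain has diameter $D_0$ and the gradients have norm at most $G_0$ (Zinkevich, 2003). Apply this to the linear losses with gradients $-(a_t-S(\rho_t-\hat\mu_t))x_t/f_0$.

The conditional expected regret against $\theta^*$ in slot $t$ is at least $e_t^2$. Hence $\mathbb E\sum_{t\le T}e_t^2\le C\sqrt T$ for $T\le d^2$. Lemma 4 and Cauchy–Schwarz give the second claim of the theorem. In particular, the complete warm-up costs at most $C(d+\Delta d^{3/2})$, which fits within the remainder terms of the first claim.

**Step 2: prediction error in the main phase.** Let $T>d^2$. Regret per slot is nonnegative, so we may complete the last block with zero contexts. The number $n$ of blocks then satisfies $1+n/d\le2s$.

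By (11) and the Lipschitz continuity of $J$,
$$\mathbb E_t\,J(g_t)\big[(\hat\mu_t-y_t)^2-(\mu_t-y_t)^2\big]=J(g_t)(e_t^2-2e_t\beta_t)\ge J(\mu_t)e_t^2-C(|e_t|^3+|u_t|^3).$$
Lemmas 5–7 therefore give
$$\mathbb E\sum_tJ(\mu_t)e_t^2\le(1+C\Delta)\,d\log s+Cd.\tag{17}$$

**Step 3: throughput regret.** By (17), $\mathbb E\sum_te_t^2\le Cd(1+\log s)$. Hence $\mathbb E\sum_t|e_t|\le C\sqrt{dT(1+\log s)}$. Taking $r=1/(1+\log s)$ in (1) and using Lemma 6 gives
$$\mathbb E\sum_t\varpi(|e_t|)e_t^2\le\varpi(r)\,\mathbb E\sum_t\big(e_t^2+|e_t|^3/r\big)\le Cd\,\Psi(s).$$
Insert these bounds and (17) into Lemma 4. The term $C\Delta d\log s$ is absorbed into the square-root term, because $d\log s\le T$. ∎

## E Proofs of the Lower Bounds (Theorem 2)

In both parts we draw the parameter and contexts at random before play and bound the average regret. We may therefore fix the policy's random seed. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

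### E.1 Continuous rates

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose the joint density $p$ of the data and a parameter $\psi$ is $C^1$ in $\psi$ and vanishes for $\psi$ outside a bounded interval. Then every estimator satisfies
$$\mathbb E(\hat\psi-\psi)^2\ge1\big/\mathbb E(\partial_\psi\log p)^2.$$
All variables denoted by $\chi$ below are independent, with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density has location Fisher information $\pi^2$.

**Step 1: the parameter.** Choose $\kappa\in(0,1)$ and $\nu$ of the same sign as $\mu^\circ$, with $|\mu^\circ|<|\nu|<(1-\kappa)B$. Put
$$q_1=(1-\kappa)\mathbf e_1,\qquad q_k=q_1+\kappa\mathbf e_k\quad(k\ge2).$$
For a small constant $r>0$, draw $\psi_k=r\chi_k/\sqrt d$. Define $\theta^*$ by $q_k^\top\theta^*=\nu\exp(\psi_k)$ for all $k$. Then
$$\|\theta^*\|\le|\nu|\exp(r)\Big(\frac1{1-\kappa}+\frac{2r}\kappa\Big)\le B$$
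for small enough $r$, independently of $d$.

**Step 2: the contexts.** Use $d$ consecutive segments, each of length $n=\lfloor T/d\rfloor\ge d$. Any remaining slots get zero contexts.

In segment $k$, number the slots $t=1,\dots,n$. Assign slot $t$ to phase $i=\max\{0,\lfloor\log_2(t/d)\rfloor\}$, and put $r_i=r2^{-i/4}$. For small $r$, there is a sign $\varsigma$ such that $\mu^\circ\exp(\varsigma z)\in U$ whenever $0<z\le3r$. Define
$$\mu^{(i)}=\mu^\circ\exp(2\varsigma r_i),\qquad Z_i=\psi_k+r_i\chi_{k,i},\qquad x_t=\frac{\mu^{(i)}}\nu\exp(-Z_i)\,q_k.$$
For small $r$ we have $\|x_t\|\le|\mu^\circ/\nu|\exp(4r)\le1$. The mean $\mu_t=\mu^{(i)}\exp(\psi_k-Z_i)$ lies in
$$U_i=\{\mu^{(i)}\exp(z):|z|\le r_i\}\subset U.$$
Every point of $U_i$ is within $Cr_i$ of $\mu^\circ$.

Reveal $Z_i$ at the start of phase $i$, which can only help the policy. Earlier segments are independent of $\psi_k$, so we condition on them. Let $R_t$ be the expected regret of the first $t$ slots of the segment. Write $A^\circ,J^\circ,c^\circ$ for the values of $A,J,c$ at $\mu^\circ$.

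**Step 3: reduction to estimation.** Project $\rho_t$ onto the interval $\rho^*(U_i)$, and write the result as $\rho^*(\tilde m_t)$ with $\tilde m_t\in U_i$. By unimodality, this projection cannot increase regret.

The estimator $\hat\psi_t=Z_i+\log(\tilde m_t/\mu^{(i)})$ satisfies $\hat\psi_t-\psi_k=\log(\tilde m_t/\mu_t)$. Thus (4) gives
$$R_t-R_{t-1}\ge A^\circ(\mu^\circ)^2\big(1-C\varpi(2^{-i/4})\big)_+\,\mathbb E(\hat\psi_t-\psi_k)^2.\tag{18}$$

The data are $Z_0,\dots,Z_i$ and the earlier feedback bits. The scores of the prior, the $Z_l$ and the successive bits are orthogonal. Hence the denominator in the van Trees inequality equals
$$\frac{\pi^2d}{r^2}+\sum_{l\le i}\frac{\pi^2}{r_l^2}+\sum_{t'<t}\mathbb E\big[\mu_{t'}^2\,\mathcal I(\rho_{t'}-\mu_{t'})\big].$$
For a slot $t'$ in phase $l$, the last summand is at most $(\mu^\circ)^2J^\circ+Cr_l+C\,\mathbb E|\rho_{t'}-\rho^*(\mu_{t'})|$. For $t\ge d$, we have $t\ge d2^i$. By (2) and Cauchy–Schwarz, the denominator is then at most
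$$t(\mu^\circ)^2J^\circ+Ct2^{-i/4}+C\sqrt{tR_t}.$$
If $R_t<c^\circ\log(t/d)$, the last term is also at most $Ct2^{-i/4}$. In that case (18) gives
$$R_t-R_{t-1}\ge\frac{c^\circ}t\big(1-C\varpi(2^{-i/4})\big).\tag{19}$$

**Step 4: summation.** Let $t_0$ be the largest $t\in[d,n]$ with $R_t\ge c^\circ\log(t/d)$. It exists because $t=d$ qualifies. Inequality (19) holds for every $t>t_0$, so
$$R_n\ge c^\circ\log(n/d)-C-C\sum_{0\le i\le\log_2s}\varpi(2^{-i/4}).$$
By (1), applied at scale $1/(1+\log s)$, the sum is at most $C\Psi(s)$. Since $n/d\ge s/2$, adding the $d$ segments proves part (a). ∎

### E.2 Rate tables

Put $\Delta_0=r_+-r_-$ and $\kappa=(1-|\mu_0|/B)/3$.

**Step 1: the cost of a wrong decision.** The tie and strict unimodality imply $0<r_-<\rho^*(\mu_0)<r_+$. In particular $\mu_0\in U$, so $r_+\ge1/\max_\Omega h$ and $\Gamma(r_+,\mu)\ge1/C$ on $[-B,B]$.

Call $\rho\in\mathcal R$ *wrong* at $\mu$ if either $\mu>\mu_0$ and $\rho\le r_-$, or $\mu<\mu_0$ and $\rho\ge r_+$. By monotonicity of $\rho^*$ and unimodality, a wrong rate loses at least $|\Gamma(r_+,\mu)-\Gamma(r_-,\mu)|$.

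The function $\log[\Gamma(r_+,\mu)/\Gamma(r_-,\mu)]$ vanishes at $\mu_0$. Its derivative is $h(r_+-\mu)-h(r_--\mu)$, which lies in $[\Delta_0/C,\,C]$. A wrong rate therefore loses at least
$$C^{-1}\Delta_0|\mu-\mu_0|.\tag{20}$$

**Step 2: the instance.** For a small constant $\eta>0$, set
$$p=1+\lfloor\log_{81}s\rfloor,\qquad n=\lfloor T/(dp)\rfloor,\qquad \epsilon=\eta/\sqrt n.$$
Then $p\le\sqrt s$, $3^p\le3s^{1/4}$ and $n\ge T/(2dp)\ge d\sqrt s/2$. Consequently $\epsilon3^p\sqrt d\le3\sqrt2\,\eta$.

Draw independent uniform signs $\sigma_{k,i}$ for $2\le k\le d$ and $1\le i\le p$. Define
$$\theta_1^*=(1-\kappa)B,\qquad \theta_k^*=\frac\epsilon\kappa\sum_{i=1}^p\sigma_{k,i}3^{p-i}.$$
For small $\eta$, the last $d-1$ coordinates have total norm at most $\kappa B$, so $\|\theta^*\|\le B$. Let $\theta_k^{<i}$ be the part of $\theta_k^*$ formed by the terms with index below $i$. It also has absolute value at most $\kappa B$.

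Take the pairs $(k,i)$ in lexicographic order. In stage $(k,i)$, present the context
$$x=\frac{\mu_0-\kappa3^{i-p}\theta_k^{<i}}{(1-\kappa)B}\,\mathbf e_1+\kappa3^{i-p}\,\mathbf e_k$$
for $n$ slots. Any remaining slots get zero contexts. The displayed context has norm at most $(1-2\kappa)/(1-\kappa)+\kappa\le1$, and its mean is
$$\mu=\mu_0+\epsilon\sum_{l\ge i}\sigma_{k,l}3^{i-l}.$$
Thus $\mu-\mu_0$ has sign $\sigma_{k,i}$ and magnitude at least $\epsilon/2$.

**Step 3: testing.** Fix all signs except $\sigma_{k,i}$. Flipping this sign changes no context through the end of stage $(k,i)$. During that period it changes the mean only in the stages $(k,l)$ with $l\le i$, and there by $2\epsilon3^{l-i}$.

The ACK probabilities are Lipschitz in the mean and bounded away from $0$ and $1$. By the chain rule, the two histories have KL divergence at most
$$Cn\epsilon^2\sum_{l\le i}9^{l-i}\le C\eta^2.$$
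Choose $\eta$ so that this is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. In every slot of the stage, the rate is therefore wrong with probability at least $1/4$.

By (20), the expected regret is at least
$$C^{-1}\Delta_0(d-1)pn\epsilon\ge C^{-1}\Delta_0\sqrt{dpT}.$$
Since $p\ge(1+\log s)/C$, this proves part (b). ∎

## F Proof of the Minimax Characterization (Corollary 3)

All upper bounds follow from Theorem 1. For (ii) and (iii), use $\Psi(s)\le C(1+\log s)$ and $d(1+\log s)\le T$ for $s\ge1$.

**(i)** If $U$ is empty, the top rate is always optimal and the regret is zero. Otherwise, the points allowed in Theorem 2(a) are dense in $\overline U$. The limit follows from continuity of $c$ and $\Psi(s)=o(\log s)$. The additive statement follows by applying Theorem 2(a) at the maximizer, since $\Psi$ is then bounded.

**(ii)** The sets on which the individual rates are optimal form a finite closed cover of $(-B,B)$. By the hypothesis and continuity, none is the whole interval. By connectedness, two of them intersect. Strict unimodality forces the two tied optimal rates to be consecutive, so Theorem 2(b) applies.

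**(iii)** Here $c^*>0$. By (i), there is a constant $s_0\ge1$ such that the continuous-rate minimax regret is at least $\Phi/C$ whenever $s\ge s_0$. Take $T\ge4s_0$ and restrict the instance to
$$d'=\min\{d,\lfloor\sqrt{T/s_0}\rfloor\}\ge2$$
coordinates. Since $\Phi(d,T)\le2\sqrt T$, we have $\Phi(d',T)\ge\Phi(d,T)/C$.

The table oracle loses at most $C\Delta^2$ per slot against the continuous oracle, because the latter either has zero derivative or uses $\rho_{\max}\in\mathcal R$. Hence
$$\mathfrak M_T\ge\Phi/C-C\Delta^2T.\tag{21}$$

Let $U_0$ be the closed middle third of $U$. For large $K$, the interval $\rho^*(U_0)$ contains two consecutive table rates. By continuity they tie at a point of $U_0$. Theorem 2(b), applied in dimension $d'$, gives
$$\mathfrak M_T\ge\Delta\sqrt{T\Phi}/C.\tag{22}$$
Use (21) when $\Delta^2T/\Phi$ is below a sufficiently small constant, and (22) otherwise. In both cases $\mathfrak M_T\ge(\Phi+\Delta\sqrt{T\Phi})/C$, where $\Delta=\rho_{\max}/K$. ∎
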